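\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Common Simulates Priority in $\Theta(\log\log n)$\\ Randomized Time on $n$ Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of resolving write conflicts in synchronous shared memory when processors have names and may use random bits.
A Common PRAM allows concurrent writes to a cell only if the written values are equal, while Arbitrary and Priority PRAMs allow different values.
For deterministic machines with $n$ processors and unbounded address space, simulating the stronger models on Common is known to cost $\Theta(\log n/\log\log n)$ time per step.
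We give a Las Vegas simulation that takes $\cO(\log\log n)$ time per step with high probability, uses $n/\log\log n$ processors and linear memory, and never writes illegally.
We prove a matching $\Omega(\log\log n)$ lower bound, which holds for $n(\log n)^{1-\varepsilon}$ randomized processors, for any fixed $\varepsilon>0$, as soon as the simulated machine has $n$ cells.
The same bounds hold for element distinctness over domains of size at least $n^2$, with zero or polynomially small probability of error.
\end{abstract}

\section{Introduction}

We work with a synchronous system of processors that communicate through read-write shared memory, known as the Parallel Random Access Machine (PRAM).
Its variants differ in what happens when several processors write to one cell in one step.
On a Priority PRAM the writer with the smallest name succeeds, and on an Arbitrary PRAM some writer succeeds.
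On a Common PRAM the writers must all write the same value, and any other attempt is illegal.

Chlebus, De Marco and Talo~\cite{CDT} studied how anonymous processors can assign names to themselves on Arbitrary and Common PRAMs.
Their algorithms show where the two models part.
On Arbitrary, a processor claims a cell by writing a long random label and reading it back.
On Common, it must first make sure that it is alone, and their algorithms do this with $\Theta(\log n)$ one-bit tests.
The difficulty remains after names have been assigned, because an algorithm written for Arbitrary or Priority may create new conflicts in every step.
We ask what these conflicts cost once the processors have both names and random bits.

For deterministic machines with $n$ processors and unbounded address space, the cost has been known since the 1980s to be $\Theta(\log n/\log\log n)$ per step~\cite{Boppana,FRW}.
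That lower bound needs a very large set of addresses.
It does not apply to machines with polynomial memory, nor to randomized machines, which can hash addresses into a polynomial range.
We show that the randomized cost is $\Theta(\log\log n)$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Simulation & Processors & Simulated cells & Time & Source\\
\hline\hline
deterministic & $n\log n$ & any number & $\cO(1)$ & \cite{CDHR88}\\
deterministic & $n$ & any number & $\cO(\log n/\log\log n)$ & \cite{FRW}\\
deterministic & $n$ & very many & $\Omega(\log n/\log\log n)$ & \cite{Boppana,Edmonds}\\
\hline
randomized & $n(\log n)^{1-\varepsilon}$ & at least $n$ & $\Omega(\log\log n)$ & Theorem~\ref{thm:lower}\\
Las Vegas & $n/\log\log n$ & any number & $\cO(\log\log n)$ & Theorem~\ref{thm:upper}\\
\hline
\end{tabular}
\caption{\label{tab:summary}Time for a Common PRAM to simulate one step of an $n$-processor Priority or Arbitrary PRAM.}
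\end{table}

\paragraph{The summary of the results.}

The bounds are collected in Table~\ref{tab:summary}.

We show that a Common PRAM with at most $n(\log n)^{1-\varepsilon}$ processors needs $\Omega(\log\log n)$ steps to elect one leader of each color, when $n$ processors receive random colors from $\{1,\dots,n\}$.
An Arbitrary PRAM does this with one write and one read.
The bound holds for every constant probability of success, with unbounded memory, word size and local computation.
It also holds for element distinctness over $\{1,\dots,n^2\}$ with zero or polynomially small error.
To our knowledge, no superconstant separation of these models, with $n$ processors each and unrestricted memory, was known on inputs from a polynomial range, even for deterministic algorithms.

We give a Las Vegas simulation of one step of an $n$-processor Priority PRAM with $M$ cells on a Common PRAM with $P$ processors and $\cO(n+M)$ cells.
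It uses ordinary arithmetic on words of $\cO(\log(n+M))$ bits and takes $\cO(n/P+\log\log n)$ time with high probability.
This is optimal for all $M\ge n$ and $P\le n(\log n)^{1-\varepsilon}$.
It follows that, over large domains, randomization speeds up element distinctness on an $n$-processor Common PRAM exponentially.

The simulation starts from the naming algorithms of~\cite{CDT}.
We stop them early, so that write requests obtain tentative names that are distinct except for a small, unidentified fraction.
We then treat the tentative name of a request as the address of another request.
This links the requests into chains.
If two chains end at different places, then they differ at every link.
Hence checking the end of a chain certifies all its links, and one expensive test serves a polylogarithmic number of requests.

\paragraph{Previous and related work.}

Fich, Ragde and Wigderson~\cite{FRW} simulated Priority on Common with slowdown $\cO(\log n/\log\log n)$ and no additional processors.
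Chlebus, Diks, Hagerup and Radzik obtained constant slowdown with $n\log n$ processors~\cite{CDHR88}.
The intermediate trade-off is in~\cite{Boppana,CDHR89}.

Lower bounds for unrestricted memory were proved for element distinctness.
Fich, Meyer auf der Heide, Ragde and Wigderson~\cite{FMRW} showed $\Omega(\log\log\log n)$, and Ragde, Steiger, Szemer\'edi and Wigderson~\cite{RSSW} showed $\Omega(\sqrt{\log n})$.
Boppana~\cite{Boppana} gave the tight bound $\Omega(\log n/\log\log n)$; see also~\cite{Kolman}.
These arguments use Ramsey theory.
Edmonds~\cite{Edmonds} obtained the tight bound for a much smaller domain, which is still far from polynomial.

Fast randomized simulations are known for variants such as Collision$^+$ and Tolerant~\cite{CDHR89,GM,Hagerup}.
In those variants processors may attempt conflicting writes and inspect the outcome, which Common forbids.
Randomization on Common is the subject of a paper by Berkman, Gibbons and Matias~\cite{BGM}, whose text we were unable to consult.
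We know of no earlier simulation on an $n$-processor Common PRAM with slowdown $o(\log n/\log\log n)$.

Storing only the ends of chains is the idea of Hellman's time-memory trade-off~\cite{Hellman}.
Beame, Clifford and Machmouchi~\cite{BCM} iterate a hashed input function to test element distinctness sequentially in small space.
Our lower bound uses the low sensitivity of shallow circuits~\cite{Hastad,LMN}, a count of processor states as in Beame and H\aa stad~\cite{BH}, and the greedy argument behind the sunflower lemma~\cite{ER}.
Rossman~\cite{Rossman} used low sensitivity to show that circuits of limited polynomial size overlook a planted structure, and our proof is in that spirit.

\section{Technical Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\lg$ denotes the binary logarithm.
The number $n$ is known to the processors and is assumed to be sufficiently large.
We use the Chernoff, Hoeffding and bounded-differences inequalities in their standard forms~\cite{MU}.

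\paragraph{PRAM variants.}

A machine has processors named $1,\dots,P$.
In one step, each processor may write to one cell, and then it reads one cell and updates its state.
A run is \emph{legal} if no two processors ever write different values to the same cell in the same step.
A \emph{Las Vegas} algorithm for Common is legal for all outcomes of its random choices, terminates almost surely, and never gives a wrong answer.

Our algorithms use words of $\cO(\log(n+M))$ bits, where $M$ is the number of simulated cells.
Arithmetic, including multiplication and division, takes unit time, and so does drawing a uniform integer from a given range.
The program contains a few constants that depend only on $n$ and~$M$, among them a prime $q$ between $(n+M)^6$ and $2(n+M)^6$.

We describe algorithms by their time and \emph{work}, which is the total number of operations.
Each parallel step consists of an array of tasks whose length is fixed in advance.
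It can be executed in batches of $P$ tasks, with all writes preceding all reads, and this preserves legality.
So time $t$ and work $W$ give time $\cO(W/P+t)$ on $P$ processors.

\paragraph{Elections.}

An \emph{election of size $s$} is an array of $s$ positions, each empty or holding an \emph{item}.
An item has a \emph{color} in $[M]$ and a \emph{label} in $[n]$, and the labels are distinct.
The item with the least label of a color is the \emph{winner} of that color.
To solve the election means to tell each item the label of its winner.
Simulating a Priority write amounts to an election of size~$n$, with addresses as colors and processor names as labels.

We keep an auxiliary cell $\texttt{Aux}[y]$ for each color $y$.
Given at most one chosen item of each color, we can \emph{announce} the chosen labels in constant time.
Every item writes $\infty$ to the cell of its color, then the chosen items write their labels, and then every item reads.
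All these writes are legal.

\paragraph{Verifying collisions.}

Procedure \textsc{Verify-Collision} of~\cite{CDT} tests whether a bin holds more than one ball.
Each ball clears two cells associated with the bin, sets one of them chosen by a fair coin, and reports a collision if both are set.
All balls in the bin reach the same verdict.
A single ball never reports a collision, and two or more report one with probability at least~$1/2$.

\paragraph{Shallow circuits.}

Circuits have negations and AND and OR gates of unbounded fan-in.
We use the following standard consequence of the switching lemma.

\begin{proposition}[\cite{Hastad,LMN}]
\label{pro:switching}
There is a constant $C$ with the following property.
Let a Boolean function have a circuit of size $W$ and depth $d$, and let $r\ge1$ be an integer.
Leave each variable free independently with probability $(Cr)^{-d}$, and fix the others uniformly at random.
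Then the restricted function has a decision tree of depth at most $r$, except with probability at most $W2^{-r}$.
\end{proposition}

The \emph{sensitivity} of a Boolean function at a point $b$ is the number of bits of $b$ whose flip changes its value.
For a function as in Proposition~\ref{pro:switching} and a uniform point $b$,
\begin{equation}
\label{eqn:sensitivity}
\Pr\bigl(\text{the sensitivity at $b$ exceeds } 4r(Cr)^d\bigr)\le 2W2^{-r}.
\end{equation}
To see this, choose the free variables at random and fix the others according to $b$.
If the sensitivity at $b$ is that large, then more than $r$ sensitive bits are free with probability at least~$1/2$, and the restricted function then needs depth greater than~$r$.

\section{Lower Bounds on Running Time}
\label{sec:lower}

Fix $0<\varepsilon<1$.
Throughout this section,
\[
n\le P\le n(\lg n)^{1-\varepsilon},\qquad
T=\Bigl\lfloor \frac{\varepsilon}{4}\lg\lg n\Bigr\rfloor,\qquad
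M\in\{n,n^2\},\qquad \omega=\lg\lg n .
\]
Until Theorem~\ref{thm:lower}, we consider a deterministic algorithm with $P$ processors and $T$ steps.
All estimates are uniform over such algorithms.
The input is $x\in[M]^n$, and processor $i\le n$ starts with the color~$x_i$.
Memory, words and local computation are unbounded, and the initial memory does not depend on~$x$.
We may assume that the state of a processor consists of its name, its input and the sequence of values it has read.
Its output is a function of its final state.
An illegal run is continued by the Priority rule, so that states are always defined.

A run assigns values to \emph{locations}.
For a processor $p$ and $0\le t\le T$, the value of $(p,t)$ is the state of $p$ after step~$t$.
For a cell $c$ and $1\le t\le T$, the value of $(c,t)$ is the word written to $c$ in step~$t$, or $\bot$ if there is none.
The \emph{level} of $(p,t)$ is $2t$, and that of $(c,t)$ is $2t-1$.

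An \emph{edit} $(i,y)\in[n]\times[M]$ replaces $x_i$ by~$y$.
We will find many pairs of edits $(i,y)$ and $(j,y)$ which, applied together, either cause an illegal write or leave both $i$ and $j$ unaware of the other.

\paragraph{Typical inputs.}

The \emph{basic predicates} of an input are the statements ``location $\ell$ has value $v$'' and the following two statements:
\begin{itemize}
\item \textsf{Elect}: the run is legal, and for each color that occurs, exactly one processor of that color outputs ``leader'';
\item \textsf{Accept}: the run is legal, and processors $1,\dots,n$ all output ``distinct.''
\end{itemize}

\begin{lemma}
\label{lem:circuits}
There are $W=2^{\cO(\lg^2 n)}$ and $d=\cO(T)$ such that at most $W$ basic predicates are nonconstant, and each has a circuit of size $W$ and depth $d$ whose inputs are the statements $x_i=y$.
\end{lemma}

\begin{proof}
Let $a_t$ bound the number of states that a processor can have at any one time up to~$t$, over all inputs.
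We can take $a_0=M$.
At most $TPa_{t-1}$ different writes are possible in the first $t$ steps, so we can take $a_t=2TPa_{t-1}^2$.
This gives $a_T\le(2TPM)^{2^T}=2^{\cO(\lg^2n)}$.

The statement that $p$ writes $v$ to $c$ in step $t$ is a disjunction of statements about $(p,t-1)$.
The value of $(c,t)$ comes from the writer with no smaller writer.
The content of $c$ comes from its last location with a value other than~$\bot$, if there is one.
A state at time $t$ is the conjunction of a state at time $t-1$ and a content of the cell that is read.
Thus each step adds constant depth and a number of gates polynomial in $TPa_T$.
So do the tests of legality and of the outputs.
\end{proof}

Set $r=\lceil\lg^3n\rceil$ and $\Lambda=4r(Cr)^d+1$.
Then $\lg\Lambda=\cO((\lg\lg n)^2)$.

Given an input and an index $i$, we \emph{mark} some processor locations.
At time $0$, only $(i,0)$ is marked.
A writer $p$ in step $t$ is called marked if $(p,t-1)$ is marked.
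The location $(p,t)$ is marked if $(p,t-1)$ is marked, or if the cell read by $p$ in step $t$ has been written and \emph{all} the writers in its latest write were marked.
A processor $p$ is marked if $(p,T)$ is.
In the run of an edit $(i,y)$, marks always refer to the edited input and the index~$i$.

Call $x$ \emph{typical} if both of the following hold:
\begin{enumerate}
\item[(i)] each basic predicate is changed by at most a $\Lambda/n$ fraction of the edits;
\item[(ii)] the number of marked processors, averaged over the edits, is at most $\omega2^TP/n$.
\end{enumerate}
By (i), the value of any one location is changed by at most a $\Lambda/n$ fraction of the edits.

\begin{lemma}
\label{lem:typical}
A uniform input is typical with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Choose $u^0,u^1\in[M]^n$ and $b\in\{0,1\}^n$ uniformly and independently.
Put $x_i=u_i^{b_i}$ and $z_i=u_i^{1-b_i}$.
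Then $x$ and $z$ are independent and uniform, and flipping $b_i$ applies the edit $(i,z_i)$.
For fixed $u^0,u^1$, each statement $x_i=y$ is a constant or a literal in~$b$.
By \eqref{eqn:sensitivity} and Lemma~\ref{lem:circuits}, the probability that some basic predicate is changed by more than $\Lambda-1$ of the edits $(i,z_i)$ is at most $2W^22^{-r}\le n^{-2}$.
For all but a $1/n$ fraction of the inputs $x$, this probability conditioned on $x$ is at most $1/n$.
For such $x$, each predicate is changed by at most $\Lambda$ of these $n$ edits in expectation, which is~(i).

Next fix an input, and let $J(p,t)$ be the set of indices $i$ for which $(p,t)$ is marked.
It is contained in the union of $J(p,t-1)$ and the set belonging to any one writer in the latest write to the cell read.
Hence $|J(p,t)|\le2^t$.
For a uniform input and a uniform edit $(i,y)$, the edited input is independent of~$i$.
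The expected number of marked processors is therefore at most $2^TP/n$, and Markov's inequality gives~(ii).
\end{proof}

\paragraph{Unmarked writers.}

An edit can also affect unmarked processors, for example when a marked processor omits a write.
The next lemma limits this effect.
Put
\[
B=\omega^22^TP/n,\qquad N=3\omega(T+1)\Lambda P/n,\qquad H=\omega T\Lambda P/n,\qquad F=(2TH)^{2^T}.
\]
A set $Z$ of edits is \emph{admissible} for $x$ if it contains at least a fifth of all edits, and each $(i,y)\in Z$ has $y\ne x_i$ and a legal run.

\begin{lemma}
\label{lem:good}
Let $x$ be typical and $Z$ admissible.
There is a set $G\subseteq Z$ containing at least a sixth of all edits such that:
\begin{enumerate}
\item[(a)] each edit in $G$ has at most $B$ marked processors and changes at most $N$ locations;
\item[(b)] for each $(c,t)$, either its value is the same in all the runs of edits in $G$, or at most $F$ processors ever occur as unmarked writers to $c$ in step $t$ of these runs.
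\end{enumerate}
\end{lemma}

\begin{proof}
An edit changes at most $(T+1)P\Lambda/n$ processor locations on average.
A location $(c,t)$ changes only if some $p$ with $(p,t-1)$ changed writes to $c$ in one of the two runs.
So the total number of changed locations is at most three times the number of changed processor locations.
Let $G_0$ consist of the edits in $Z$ that satisfy~(a).
By Markov's inequality, this discards at most a $2/\omega$ fraction of all edits.

We construct $G_0\supseteq G_1\supseteq\dots\supseteq G_T$.
The \emph{list} of $(p,t)$ is the set of values that it takes while unmarked, over the runs of edits in~$G_t$.
We maintain that each such list has at most $D_t$ entries, where $D_0=1$ and $D_t=2THD_{t-1}^2$.
This holds for $t=0$, as an unmarked processor has its original input.

Suppose $G_{t-1}$ has been defined.
A \emph{potential write} to $(c,t)$ is a processor $p$ together with a state in the list of $(p,t-1)$ that writes to~$c$.
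Call $(c,t)$ \emph{crowded} if it has more than $HD_{t-1}$ potential writes.
There are at most $PD_{t-1}$ potential writes in step~$t$, so at most $P/H$ of its locations are crowded.
Obtain $G_t$ by discarding the edits that change any of them.
These form at most a fraction $(P/H)(\Lambda/n)=1/(\omega T)$ of all edits.

Let $(p,t)$ be unmarked in the run of an edit in $G_t$.
Its previous state is one of at most $D_{t-1}$, and it determines the cell $c$ that is read.
The run is legal, so the word read is either the initial content of $c$ or a word written by an unmarked writer in some step $t'\le t$.
If $(c,t')$ is crowded, then this word is the same as on input~$x$.
Otherwise it is one of at most $HD_{t-1}$ words.
The new list therefore has at most $D_{t-1}(1+THD_{t-1})\le D_t$ entries.

Take $G=G_T$, which has density at least $1/5-3/\omega\ge1/6$.
Crowded locations satisfy the first alternative in~(b).
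The others satisfy the second, because $HD_{t-1}\le F$.
\end{proof}

\paragraph{Two edits with the same color.}

Keep $x$, $Z$ and $G$ as in Lemma~\ref{lem:good}, and put
\[
K=F+20N(T+1),\qquad \theta=K^{-2T-2},\qquad \eta_h=\theta K^h .
\]
Since $\lg K=\cO(2^T(\lg\lg n)^2)$, we have
\begin{equation}
\label{eqn:budget}
BT\lg(1/\theta)=\cO\bigl(4^T(P/n)(\lg\lg n)^6\bigr)=o(\lg n).
\end{equation}

For at least a twelfth of the colors $y$, the set $\{i:(i,y)\in G\}$ has at least $n/12$ elements.
Fix such a color and call this set~$S$.
\emph{Run $i$} is the run of the edit $(i,y)$.
Let $A_i$ be the set of cell locations that have a marked writer in run~$i$, so that $|A_i|\le BT$.

While some location lies in $A_i$ for more than a $\theta$ fraction of $i\in S$, but not for all of them, restrict $S$ to those~$i$.
Each restriction adds a location to the intersection of the sets $A_i$, so there are at most $BT$ restrictions.
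From now on, $S$ denotes the final set.
By~\eqref{eqn:budget},
\[
|S|\ge\theta^{BT}n/12\ge1/\theta .
\]
Each cell location now lies in all the sets $A_i$ with $i\in S$, or in at most a $\theta$ fraction of them.

For distinct $i,j\in S$, the \emph{joint run} is the run with both edits applied.
The triple $(i,j,y)$ is \emph{fooling} if the joint run is illegal, or if processor $i$ ends in the same state as in run $i$ and processor $j$ ends in the same state as in run~$j$.

For $h\le2T$, say that $S$ is \emph{settled up to level $h$} if every location of level at most $h$ has a \emph{usual} value, which it takes in all but an $\eta_h$ fraction of the runs $i\in S$.
Suppose this holds, and consider only locations of level at most~$h$.
A location is \emph{$i$-unusual} if its value in run $i$ is not the usual one.
We record two facts.

First, any $T+2$ locations are simultaneously usual in some run, because $(T+2)\eta_h<1$.
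So usual values obey the rules of the machine.
For example, if the usual state of $(p,t-1)$ writes $v$ to $c$, then the usual value of $(c,t)$ is~$v$.
We refer to this as \emph{consistency}.

Second, at most $3N$ locations are $i$-unusual.
Indeed, a location whose usual value differs from its value on $x$ is changed in more than half of the runs, so there are at most $2N$ of these.
Every other $i$-unusual location is changed by the edit $(i,y)$.

Define the \emph{guard set} $Q_i$ to contain the following locations of level at most~$h$:
\begin{enumerate}
\item[(G1)] all $i$-unusual locations;
\item[(G2)] all locations of each cell $c$ that has an $i$-unusual location, or that is read or written in some step $t$ of run $i$ by a processor $p$ with $(p,t-1)$ $i$-unusual;
\item[(G3)] for each $i$-unusual $(p,t-1)$ whose usual state writes to a cell $c$, the location $(p',t-1)$ of one writer $p'$ to $c$ in step $t$ of run $i$, if there is such a writer.
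\end{enumerate}
Each unusual location contributes at most $2T+2$ locations, so $|Q_i|\le6N(T+1)$.
Call $i$ and $j$ \emph{compatible} if $i\ne j$, no location in $Q_i$ is $j$-unusual, and no location in $Q_j$ is $i$-unusual.
For independent uniform $i,j\in S$, the union bound gives
\begin{equation}
\label{eqn:compatible}
\Pr(\text{$i$ and $j$ are not compatible})\le\bigl(12N(T+1)+1\bigr)\eta_h .
\end{equation}

\begin{lemma}
\label{lem:superposition}
Let $S$ be settled up to level $h$, let $i$ and $j$ be compatible, and let their joint run be legal.
Then every location of level at most $h$ that is not $j$-unusual has the same value in the joint run as in run~$i$.
The same holds with $i$ and $j$ exchanged.
\end{lemma}

\begin{proof}
We prove both statements by induction on the level, and by symmetry we treat only the first.
By (G1), no location is both $i$-unusual and $j$-unusual.
On level $0$, the joint run differs from run $i$ only at $(j,0)$, which is $j$-unusual.

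Let $(p,t)$, with $t\ge1$, not be $j$-unusual.
A state determines the preceding state, so by consistency $(p,t-1)$ is not $j$-unusual either.
Thus $p$ starts step $t$ of the joint run as in run $i$, and reads the same cell~$c$.
If no $(c,t')$ with $t'\le t$ is $j$-unusual, then it also reads the same word, and we are done.
Otherwise, (G2) for $i$ shows that $(p,t-1)$ is not $i$-unusual, and (G2) for $j$ shows that no location of $c$ is $i$-unusual.
By consistency, $(p,t)$ is usual in run~$i$.
By induction, $(p,t-1)$ and the locations $(c,t')$ with $t'\le t$ have the same values in the joint run as in run~$j$.
Then so does $(p,t)$, and its value in run $j$ is the usual one.

Now let $(c,t)$ not be $j$-unusual, and let $v_i$ and $v_j$ be its values in runs $i$ and~$j$.

Suppose $v_i=\bot$, but some $p$ writes to $c$ in step $t$ of the joint run.
Its state differs from that in run $i$, so $(p,t-1)$ is $j$-unusual.
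It is then not $i$-unusual, and $p$ has the same state as in run~$j$.
Hence $v_j\ne\bot$.
By (G2) for $j$, the location $(c,t)$ is not $i$-unusual, so $v_i=v_j$, a contradiction.

Suppose $v_i\ne\bot$.
The joint run is legal, so it suffices to find one processor that writes $v_i$ to $c$ in its step~$t$.
Let $p$ be such a writer in run~$i$.
If $(p,t-1)$ is not $j$-unusual, then $p$ will do.
Otherwise $(p,t-1)$ is usual in run $i$, so the usual value of $(c,t)$ is $v_i$, and therefore $v_j=v_i$.
By (G3) for $j$, some writer $p'$ of this word in run $j$ has $(p',t-1)\in Q_j$.
That location is not $i$-unusual, so $p'$ performs the same write in the joint run.
\end{proof}

\begin{lemma}
\label{lem:fooling}
There is $\rho=n^{-o(1)}$ with the following property.
For every typical $x$ and admissible~$Z$, at least a $\rho$ fraction of all triples $(i,j,y)$ with $i\ne j$ are fooling and have $(i,y),(j,y)\in Z$.
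\end{lemma}

\begin{proof}
We show, for each $y$ and $S$ as above, that at least $\theta|S|^2$ pairs in $S^2$ give fooling triples.
Then $\rho=\theta^{2BT+1}/12^3$ works, and $\rho=n^{-o(1)}$ by~\eqref{eqn:budget}.

Suppose there are fewer such pairs.
We prove by induction that $S$ is settled up to every level $h\le2T$.
A location of level $0$ is changed in at most one run, and $1/|S|\le\eta_0$.
Assume the claim for $h$ and consider a location of level $h+1$.

A processor location $(p,t)$ has one and the same value whenever $(p,t-1)$ is usual and so are the first $t$ locations of the cell which that state reads.
This fails in at most a fraction $(T+1)\eta_h\le\eta_{h+1}$ of the runs.

Consider a cell location $(c,t)$.
There is nothing to prove if its value is the same in all the runs.
If the usual state of some $(p,t-1)$ writes to $c$, then that write gives the value of $(c,t)$ in all but an $\eta_h$ fraction of the runs.
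So assume neither holds.
Then every writer $p$ to $(c,t)$ in run $i$ has $(p,t-1)$ $i$-unusual, and at most $F$ processors occur as unmarked writers, by Lemma~\ref{lem:good}(b).
There are two cases.

If $(c,t)$ lies in at most a $\theta$ fraction of the sets $A_i$, then its value is $\bot$ in all but a fraction $\theta+F\eta_h\le\eta_{h+1}$ of the runs.

If $(c,t)$ lies in all the sets $A_i$, then each run $i$ writes a word $v_i$ to it.
Let $i,j$ be compatible and not fooling, so that their joint run is legal.
A writer from run $i$ is not $j$-unusual, so it writes $v_i$ in the joint run, by Lemma~\ref{lem:superposition}.
Likewise some processor writes $v_j$, and legality forces $v_i=v_j$.
By~\eqref{eqn:compatible},
\[
\Pr(v_i\ne v_j)\le\bigl(12N(T+1)+1\bigr)\eta_h+\theta\le\eta_{h+1}.
\]
The most frequent word has frequency at least $\Pr(v_i=v_j)$, which completes the induction.

Take $h=2T$.
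By~\eqref{eqn:compatible}, more than half of the pairs are compatible.
The location $(i,T)$ is $i$-unusual, since processor $i$ has input $y$ in no other run.
For a compatible pair it is therefore not $j$-unusual, and symmetrically for $(j,T)$.
By Lemma~\ref{lem:superposition}, every compatible pair is fooling.
This contradicts our supposition, as $\theta<1/2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $0<\varepsilon<1$, $\gamma>0$ and $a>0$.
For sufficiently large $n$, no randomized algorithm with at most $n(\lg n)^{1-\varepsilon}$ processors and at most $\frac{\varepsilon}{4}\lg\lg n$ steps has either of the following properties.
\begin{enumerate}
\item[(a)] On a uniform input from $[n]^n$, with probability at least $\gamma$, the run is legal and exactly one leader is elected for each color that occurs.
\item[(b)] On every input from $[n^2]^n$ with distinct entries, with probability at least $\gamma$, the run is legal and processors $1,\dots,n$ output ``distinct.''
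On every other input from $[n^2]^n$, the probability that the run is illegal or some processor outputs ``distinct'' is at most $n^{-a}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b).
A uniform $x\in[n^2]^n$ has distinct entries with probability at least~$1/2$.
Hence, with probability at least $\gamma/2-o(1)$ over the random choices and $x$, the input satisfies \textsf{Accept} and is typical for the resulting deterministic algorithm.
In that case, let $Z$ consist of the edits $(i,y)$ with $y\ne x_i$ that preserve \textsf{Accept}.
This set is admissible, by typicality.
For a fooling triple from Lemma~\ref{lem:fooling}, the joint input has a repeated entry, yet the run is illegal or processor $i$ outputs ``distinct.''
Averaged over uniform $x$ and a uniform triple, the probability of this is at least $(\gamma/2-o(1))\rho>n^{-a}$.
So (b) fails on some input.

For (a), fix the random choices so that \textsf{Elect} holds for a $\gamma$ fraction of the inputs.
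Call $x$ \emph{useful} if it is typical, satisfies \textsf{Elect}, and omits at least $n/4$ colors.
The number of omitted colors is concentrated around $n/e$, so at least a $\gamma-o(1)$ fraction of the inputs are useful.
For useful $x$, let $Z$ consist of the edits that introduce an omitted color and preserve \textsf{Elect}.
This set is admissible, and processor $i$ is a leader in the run of each $(i,y)\in Z$.
To \emph{plant} a triple $(i,j,y)$ with $i\ne j$ means to set $x_i=x_j=y$.
Planting a fooling triple from Lemma~\ref{lem:fooling} gives an illegal run or two leaders of one color.
So planting a uniform triple in a useful input changes \textsf{Elect} with probability at least~$\rho$.

We show that \textsf{Elect} cannot be this sensitive.
After a uniform triple is planted in a uniform input, each input has probability proportional to its number $X$ of equal pairs.
Under the uniform distribution, $X$ is a sum of pairwise independent indicators, with mean $(n-1)/2$ and variance at most its mean.
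So one planting moves the uniform distribution by $\cO(n^{-1/2})$ in total variation distance.
By the triangle inequality, up to $m=\lfloor n^{1/4}\rfloor$ independent plantings move it by $o(1)$.

Choose, uniformly and independently, an input $x$, triples $\tau_1,\dots,\tau_m$, a vector $b\in\{0,1\}^m$ and an index $e\in[m]$.
Obtain $x'$ from $x$ by planting in order the triples $\tau_f$ with $f\ne e$ and $b_f=1$.
Obtain $x''$ from $x'$ by planting~$\tau_e$.
The input $x'$ is useful with probability at least $\gamma-o(1)$ and is independent of~$\tau_e$.
Thus \textsf{Elect} differs on $x'$ and $x''$ with probability at least $(\gamma-o(1))\rho=n^{-o(1)}$.

On the other hand, the triples occupy $2m$ distinct positions with probability $1-\cO(n^{-1/2})$.
Fix such triples and~$x$.
The value of \textsf{Elect} after planting the triples selected by $b$ is a function of $b$ with a circuit of size $W$ and depth~$d$.
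Its average sensitivity is at most $\Lambda$, by~\eqref{eqn:sensitivity}.
The inputs $x'$ and $x''$ correspond to $b_e=0$ and $b_e=1$.
So \textsf{Elect} differs on them with probability at most $\Lambda/m+\cO(n^{-1/2})=n^{-1/4+o(1)}$, a contradiction.
\end{proof}

Part (b) covers deterministic algorithms.
It also covers Las Vegas algorithms, which can be stopped after twice their expected time.
Some restriction on the error in (b) is necessary, because \textsc{Verify-Collision} detects a repeated entry with probability at least $1/2$ in constant time.

\section{Elections on Common with Few Items}
\label{sec:few}

We turn to algorithms; the parameters of Section~\ref{sec:lower} are no longer in use.
We may assume that $n$ is a power of two and $M\ge n$.
From now on, $s$ and $k$ are powers of two with
\[
n/\lg^3n\le s\le n\qquad\text{and}\qquad 16\le k\le\lg^3n .
\]
Our procedures may \emph{abort}, by setting a shared flag that is checked after every step.
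A procedure is \emph{safe} if it is always legal and its output is correct whenever it does not abort.

The first procedure packs a sparse array into a shorter one.

\begin{lemma}
\label{lem:compaction}
There is a safe procedure that moves the items of an array of size $s$ into an array of size $8s/k$, in time $\cO(\log\log n)$ and with $\cO(s)$ work and memory.
If there are at most $4s/k$ items, then it aborts with probability at most $1/n$.
\end{lemma}

\begin{proof}
View the array as a matrix with $r$ rows, where $r$ is the least power of two that is at least $k\lg^2n$.
Rotate each row by an independent uniform shift.
Number the items in each column by prefix sums, and move them to a segment of $8r/k$ cells reserved for that column.
Abort if a segment overflows.
The number of items in a column is a sum of independent indicators, with mean at most $4r/k$.
By the Chernoff bound, it exceeds $8r/k$ with probability at most $\exp(-4r/(3k))\le n^{-2}$.
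\end{proof}

The second procedure solves an election quickly when each item has polylogarithmically many processors.
It uses the binary tree over the labels, as in~\cite{CDHR88}, stored in a Bloom filter~\cite{Bloom} to save memory.

\begin{lemma}
\label{lem:few}
There is a safe procedure that solves an election of size $s$ in constant time, with $\cO(s\lg^2n)$ work and memory in addition to \texttt{Aux}.
It aborts with probability at most $1/n$.
\end{lemma}

\begin{proof}
Let $\lambda=\lg n$ and represent the labels as $\lambda$-bit strings, preserving their order.
An item of color $y$ \emph{owns} the keys $(y,\pi)$, where $\pi$ ranges over the nonempty prefixes of its label.
It \emph{queries} the keys $(y,\pi0)$ for which $\pi1$ is a prefix of its label.
An item is a winner exactly when none of its queries is an owned key.

Clear $3\lambda$ tables of $4s\lambda$ cells each.
For each table, draw an independent random polynomial of degree at most one modulo $q$, and reduce its values modulo the table size to obtain a hash function.
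Write $1$ to the cell of each owned key in each table.
A query is \emph{positive} if all its $3\lambda$ cells contain~$1$.
With $3\lambda^2$ processors per item, we find in constant time the items with no positive query.

These items are winners, so we can announce their labels.
Abort if some item receives no label.
This happens only when a query for a key that is not owned is positive.
At most $s\lambda$ keys are owned, so such a query finds a $1$ in a given table with probability at most~$1/2$.
The probability of aborting is thus at most $s\lambda2^{-3\lambda}\le1/n$.
\end{proof}

\section{Reducing the Number of Items}
\label{sec:reduce}

We now reduce an election of size $s$ to three elections of size $8s/k$.
The procedure is called \textsc{Reduce} and is given in Figure~\ref{fig:reduce}.
It has a \emph{fast} and a \emph{frugal} implementation, which differ in time and work.
Its parameters are
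\[
L=k^6,\qquad w=s/k,\qquad m=w/L .
\]
The array is cut into $k$ \emph{layers}, each with positions numbered $1,\dots,w$.
Each layer also has $w$ \emph{slots}, divided into $m$ consecutive groups of~$L$.
The $b$th groups of all the layers form \emph{column}~$b$.
A hash function $h$ assigns a column to each color.
It is a random polynomial of degree at most three modulo $q$, reduced modulo $m$ to a value in~$[m]$.

The aim is to give most items exclusive slots in the columns of their colors.
A column is small, so its winners are then easy to find.
We first assign tentative slots and next certify that most of them can be used.

\begin{figure}[t]
\hrule\smallskip
\textbf{Procedure} \textsc{Reduce}$(k)$
\smallskip\hrule
\begin{enumerate}
\item \emph{Thin.}
Sample each item independently with probability $1/k$.
Compact the sample, \textbf{solve} its election, and announce the winners.
Remove each item whose label exceeds the one announced for its color.
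Fill each empty position with a dummy item of its own color from $\{M+1,\dots,M+s\}$.

\item \emph{Hash.}
Draw $h$.
An item of color $y$ in layer $t$ belongs to \emph{block} $(t,h(y))$.

\item \emph{Name.}
Assign ranks within blocks by Lemma~\ref{lem:naming}.
If the item at position $u$ of layer $t$ has block $(t,b)$ and rank $j$, then its tentative slot is $f_t(u)=(b-1)L+\min\{j,L\}$.

\item \emph{Certify.}
Let $g_0$ be the identity on $[w]$, and compute $g_t=f_t\circ g_{t-1}$ for $t\in[k]$.
\textbf{Solve} the election with one item of color $g_k(u)$ and label $u$ for each $u\in[w]$.
For each winning label $u$ and each $t$, certify the item at position $g_{t-1}(u)$ of layer~$t$.

\item \emph{Write.}
Clear the slots.
Each certified item that is not a dummy writes its color and label to its tentative slot in its layer.
In each column, find the least label of each color.

\item \emph{Finish.}
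Compact the uncertified items that are not dummies, and \textbf{solve} their election.
Announce its winners and, separately, the minima from step~5.
Each original item takes the smaller of the two labels announced for its color.
\end{enumerate}
\hrule
\caption{\label{fig:reduce}The reduction for an election of size $s$.
Compaction uses Lemma~\ref{lem:compaction}.
The three smaller elections are stored in arrays of size $8s/k$.}
\end{figure}

\paragraph{Balls into bins.}

Suppose that the $s$ items of an array are divided arbitrarily among $s/L$ blocks, and each item knows its block.
The \emph{load} of a block is its number of items.
A block is \emph{light} if its load is at most~$2L$.
We want to give each item a positive integer \emph{rank}, so that the ranks used in each block form an initial segment of the positive integers.
The \emph{loss} of a block is its load minus the number of ranks that it uses.

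The fast method below truncates algorithm \textsc{Common-Unbounded-LV} of~\cite{CDT}.
The frugal method uses a shared counter, as the bounded-memory algorithms of that paper do.

\begin{lemma}
\label{lem:naming}
Ranks can be assigned legally, with $\cO(s)$ memory, so that the light blocks have total loss at most $s/k^2$ with probability at least $1-1/n$.
The fast method takes $\cO(\log k)$ time and $\cO(s\log k)$ work.
The frugal method takes $\cO(k^8)$ time and $\cO(s)$ work.
\end{lemma}

\begin{proof}
In the fast method, each block has $8L$ bins, and each item throws a ball into a random bin of its block.
Then we perform $\lceil\log_{4/3}(2k^2)\rceil$ rounds.
In a round, all balls execute \textsc{Verify-Collision}, and those that detect a collision are thrown again.
Finally, prefix sums number the occupied bins of each block, and an item takes the number of its bin as its rank.

Consider a light block, and let $\Phi$ be the number of its balls that share a bin with another ball.
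The loss is at most the final value of~$\Phi$.
Suppose $\mu$ balls move in a round.
They vacate whole bins, so removing them decreases $\Phi$ by~$\mu$.
Put them back one at a time.
Each lands in an occupied bin with probability at most $1/4$, and then increases $\Phi$ by at most~$2$.
So $\Phi$ decreases by at least $\mu/2$ in expectation.
The expectation of $\mu$ is at least $\Phi/2$, so a round multiplies the expectation of $\Phi$ by at most~$3/4$.

The expected total loss of the light blocks is therefore at most $s/(2k^2)$.
Their losses are independent and lie in $[0,2L]$.
By Hoeffding's inequality, the total exceeds $s/k^2$ with probability at most $\exp(-s/(8k^{10}))\le1/n$.

In the frugal method, let $R=4k^8$, cut the array into segments of $R$ items, and assign one processor to each segment.
The processor gives its items the \emph{tickets} $1,\dots,R$, rotated by an independent uniform shift.
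Each block has a counter, initially zero.
There are $R$ phases.
In phase $j$, each processor takes its item with ticket $j$ and reads the counter of that item's block.
After all these reads, it writes back the value plus one, which becomes the item's rank.
Concurrent writers to a counter have read the same value, so the writes are legal.

The number of ranks in a block is its number of distinct tickets.
An item in a light block shares its ticket with another item of the block with probability at most $2L/R=1/(2k^2)$.
So the expected total loss is again at most $s/(2k^2)$.
Each of the $s/R$ shifts affects the total by at most~$R$.
By the bounded-differences inequality, it exceeds $s/k^2$ with probability at most $\exp(-s/(8k^{12}))\le1/n$.
\end{proof}

Define the \emph{defect} of an execution of \textsc{Reduce} as the number of slots that are assigned to no item:
\[
D=\sum_{t=1}^k\bigl(w-|f_t([w])|\bigr).
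\]

\begin{lemma}
\label{lem:defect}
If the election of the sample is answered by an oracle, then $D\le4s/k^2$ except with probability $\cO(k^7/s)$.
\end{lemma}

\begin{proof}
Let $c_y$ be the number of items of color $y$ after step~1.
For an original color, the remaining items are those up to the first sampled one in the order of labels, or all of them if none is sampled.
Hence these $c_y$ are independent, and each is dominated by a geometric variable with mean~$k$.
Its second and fourth moments are at most $2k^2$ and $24k^4$.
There are at most $s$ original colors, so by Chebyshev's inequality their $c_y^2$ sum to at most $3k^2s$, except with probability $24/s$.
Assume that they do.
Including the dummies, we then have
\[
s\le Q:=\sum_yc_y^2\le4k^2s .
\]

Let $\ell_{t,b}$ be the load of block $(t,b)$, and let $c_{y,t}$ be the number of items of color $y$ in layer~$t$.
Put $a_{yz}=\sum_tc_{y,t}c_{z,t}\le c_yc_z$.
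Each layer has exactly $mL$ items, so
\[
V:=\sum_{t,b}(\ell_{t,b}-L)^2=\sum_{y,z}a_{yz}\Bigl(\mathbf 1[h(y)=h(z)]-\frac1m\Bigr).
\]
The terms with $y=z$ contribute at most~$Q$.
If any four values of $h$ were exactly uniform and independent, then the terms for different pairs $y<z$ would have mean zero and be uncorrelated.
The sum over $y\ne z$ would then have second moment at most
\[
\frac4m\sum_{y<z}a_{yz}^2\le\frac{2Q^2}{m}.
\]
Any four actual values of $h$ are within total variation distance $4m/q$ of that distribution, and $\sum a_{yz}\le s^2$.
This changes the second moment by $\cO(s^4m/q)=o(1)$.
Hence $V\le2Q$ except with probability $3/m$.
In that case, the Cauchy--Schwarz inequality over the $s/L$ blocks gives
\[
\sum_{t,b}|\ell_{t,b}-L|\le\sqrt{8k^2s\cdot s/k^6}<3s/k^2 .
\]

In a light block of load $\ell$, the number of unassigned slots is at most $|\ell-L|$ plus the loss.
In any other block, it is at most $L\le|\ell-L|$.
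Summing over the blocks and applying Lemma~\ref{lem:naming} gives $D\le4s/k^2$.
The probabilities of failure add up to $24/s+3/m+1/n=\cO(k^7/s)$.
\end{proof}

\paragraph{Chains.}

A small defect means that few items share a tentative slot.
The items still cannot write, since a single shared slot would make the run illegal.
Step~4 removes this risk with one election on $s/k$ items.

\begin{lemma}
\label{lem:chains}
If the election in step~4 is solved correctly, then the certified items of each layer have distinct tentative slots, and at most $kD$ items are uncertified.
\end{lemma}

\begin{proof}
Let $U$ be the set of winning labels.
It contains exactly one preimage of each value of $g_k$, so $g_k$ is injective on~$U$.
If $g_t(u)=g_t(u')$ then $g_k(u)=g_k(u')$, so every $g_t$ is injective on~$U$.
The certified positions of layer $t$ form the set $g_{t-1}(U)$.
This set has $|U|$ elements, and $f_t$ is injective on it because $g_t=f_t\circ g_{t-1}$.

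For every $A\subseteq[w]$, we have $|f_t([w])|\le|f_t(A)|+w-|A|$, that is,
\[
|f_t(A)|\ge|A|-\bigl(w-|f_t([w])|\bigr).
\]
Applying this for $t=1,\dots,k$ gives $|U|=|g_k([w])|\ge w-D$.
So each of the $k$ layers has at most $D$ uncertified items.
\end{proof}

\begin{lemma}
\label{lem:reduce}
Given an oracle for its three smaller elections, \textsc{Reduce}$(k)$ is safe and aborts with probability $\cO(k^7/s)$.
It uses $\cO(s)$ memory in addition to \texttt{Aux}.
The fast implementation takes $\cO(\log\log n)$ time and $\cO(s\log k)$ work.
The frugal implementation takes $\cO(k^8+\log\log n)$ time and $\cO(s)$ work.
\end{lemma}

\begin{proof}
The writes in step~5 are exclusive by Lemma~\ref{lem:chains}, whatever the random choices.
All certified items of a color go to one column, so step~5 finds their least label.
Step~6 finds the least label among the uncertified items of the color.
The true winner is never removed in step~1, so it is one of these two.
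Each announcement has at most one chosen item per color.
This proves safety.

Only the two compactions can abort.
The sample has at most $4s/k$ items except with probability $1/n$, by the Chernoff bound.
At most $4s/k$ items are uncertified except with probability $\cO(k^7/s)$, by Lemmas~\ref{lem:defect} and~\ref{lem:chains}.
Lemma~\ref{lem:compaction} now bounds the probability of aborting.

Compaction and naming have been accounted for in Lemmas~\ref{lem:compaction} and~\ref{lem:naming}.
The other operations take constant time and $\cO(s)$ work, except for computing the functions $g_t$ and the column minima.

The fast implementation computes all $g_t$ by doubling.
After round $j$, it holds for each $t$ a table of the composition of the last $\min\{t,2^j\}$ functions among $f_1,\dots,f_t$.
There are $\lg k$ rounds of $\cO(s)$ work.
It finds the minima by sorting each column by color and then by label.
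Cole's algorithm~\cite{Cole} sorts $r$ keys in $\cO(\log r)$ time with $r$ processors, linear memory and exclusive writes, and here $r=kL=k^7$.

The frugal implementation computes $g_1,\dots,g_k$ in order, in $k$ rounds of $\cO(w)$ work.
It assigns one processor to each column, which scans the column a constant number of times and keeps a running minimum for color $y$ in $\texttt{Aux}[y]$.
Different columns have different colors, so these writes are exclusive.
This takes $\cO(k^7)$ time and $\cO(s)$ work.
\end{proof}

\section{Las Vegas Simulation of Priority on Common}
\label{sec:simulation}

With $n$ processors, one fast reduction followed by Lemma~\ref{lem:few} already solves an election in time $\cO(\log\log n)$.
To make the work linear, we precede it by a constant number of frugal reductions.

Let $k_1$ be the largest power of two that is at most $(\lg\lg n)^{1/8}$.
Let $k_2$ be the least power of two that is at least $8\lg^2n$.
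An \emph{attempt} to solve an election of size $n$ is the following recursion, with all calls executed one after another.
The first nine levels use the frugal \textsc{Reduce}$(k_1)$.
The tenth level uses the fast \textsc{Reduce}$(k_2)$, and the elections that it produces are solved by Lemma~\ref{lem:few}.
Algorithm \textsc{Common-Election-LV} repeats independent attempts until one ends without aborting.

\begin{theorem}
\label{thm:upper}
For all $P\ge1$ and $M\ge1$, a Common PRAM with $P$ named processors and $\cO(n+M)$ cells of $\cO(\log(n+M))$ bits has a Las Vegas simulation of one step of an $n$-processor Priority PRAM with $M$ such cells.
Its expected time is $\cO(n/P+\log\log n)$.
For each fixed $a>0$, the same bound holds with probability at least $1-n^{-a}$.
\end{theorem}

\begin{proof}
Reads and local operations are simulated directly.
To simulate the writes, we run \textsc{Common-Election-LV} and let the winners write.
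An attempt is safe, by Lemmas~\ref{lem:few} and~\ref{lem:reduce}.

An attempt makes a constant number of calls.
A frugal call takes $\cO(k_1^8+\log\log n)=\cO(\log\log n)$ time and $\cO(n)$ work.
After nine levels, the size is
\[
s_1=n(8/k_1)^9=\Theta\bigl(n/(\lg\lg n)^{9/8}\bigr).
\]
A fast call therefore takes $\cO(\log\log n)$ time and $\cO(s_1\log k_2)=\cO(n)$ work.
It produces elections of size $s_2=8s_1/k_2\le n/\lg^2n$, each solved in constant time with $\cO(n)$ work and memory.
All sizes and parameters lie in the ranges fixed in Section~\ref{sec:few}.
So an attempt always takes $\cO(n/P+\log\log n)$ time on $P$ processors.

An election has a unique correct answer.
Hence, until the first abort, each call behaves exactly as it would with an oracle for its smaller elections.
By the union bound, an attempt aborts with probability at most $(\lg n)^{\cO(1)}/n\le n^{-1/2}$.
The expected number of attempts is constant, and $\lceil2a\rceil$ attempts suffice with probability at least $1-n^{-a}$.
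\end{proof}

\begin{corollary}
\label{cor:optimal}
Fix $0<\varepsilon<1$ and let $1\le P\le n(\lg n)^{1-\varepsilon}$.
On a Common PRAM with $P$ named processors, the optimal expected time of a Las Vegas algorithm is $\Theta(n/P+\log\log n)$ for each of the following tasks:
\begin{enumerate}
\item[(a)] simulating one step of an $n$-processor Arbitrary or Priority PRAM with $M\ge n$ cells;
\item[(b)] deciding whether $n$ integers from $[M]$ are distinct, where $M\ge n^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The Priority rule is one valid behavior of Arbitrary.
Either machine elects leaders in one step, in which processor $i$ writes $i$ to cell $x_i$ and reads the cell.
The entries are distinct exactly when every processor is a leader.
So both upper bounds follow from Theorem~\ref{thm:upper}.

Time $\Omega(n/P)$ is necessary, because a simulated step may modify $n$ cells, and a correct answer ``distinct'' requires reading all the entries.
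For the bound $\Omega(\log\log n)$, stop the algorithm after twice its worst-case expected time and apply Theorem~\ref{thm:lower} with $\gamma=1/2$.
If $P<n$, add idle processors first.
Moving inputs and outputs between processors and memory costs a constant number of steps.
\end{proof}

Over sufficiently large domains, deterministic element distinctness on an $n$-processor Common PRAM takes $\Theta(\log n/\log\log n)$ time~\cite{Boppana,Edmonds,FRW}.
By Corollary~\ref{cor:optimal}, its Las Vegas complexity on the same machine is $\Theta(\log\log n)$.

\section{Conclusion}

We determined the randomized cost of resolving write conflicts on a Common PRAM with named processors.
It is $\Theta(\log\log n)$ per step for every number of processors from $n/\log\log n$ to $n(\log n)^{1-\varepsilon}$, provided that the simulated machine has at least $n$ cells.
At the lower end of this range, the simulation also has linear work.
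The bounds are asymptotic, and we made no attempt to keep the constants small.

The deterministic cost for polynomial memory remains open.
For $n$ processors, Theorem~\ref{thm:lower} and~\cite{FRW} place it between $\Omega(\log\log n)$ and $\cO(\log n/\log\log n)$.
It also remains to determine how the randomized cost falls to a constant as the number of processors grows from $n(\log n)^{1-o(1)}$ to $n\log n$.

\end{document}
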